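\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amsthm,amsfonts,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\agents}{\mathcal{N}}
\newcommand{\mech}{\mathcal{M}}
\newcommand{\prefs}{\mathcal{P}}
\newcommand{\weights}{\mathcal{W}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\nonneg}{\mathbb{R}^{+}_{0}}
\newcommand{\SW}{\mathsf{SW}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\yy}{\mathbf{y}}
\newcommand{\zz}{\mathbf{z}}
\newcommand{\void}{a_{\emptyset}}

\title{Non-obvious Manipulability of Optimal Group Activity Selection:\\
A Short Proof for Arbitrary and Non-negative Values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the \emph{additively separable Group Activity Selection Problem}
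(AS-GASP), in which agents report preferences for activities and weights for one
another. Fomenko and Varricchio proved that every welfare-maximizing mechanism
is \emph{non-obviously manipulable} (NOM) when preferences and weights each range
over the reals or the non-negative reals, with one single-activity case left
open. Their proof determines an agent's worst-case utility separately in three
settings. We give one short proof for all settings, including the open case.
It takes any reports of the other agents, multiplies them by a large number, and
combines two optimality inequalities. The same proof applies to welfare
maximization over any fixed finite set of outcomes, provided that the admissible
valuations are closed under multiplication by non-negative numbers.
\end{abstract}

\section{Introduction}

In the \emph{Group Activity Selection Problem}~\cite{darmann}, agents are
distributed among activities, and each cares both about what she does and about
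who joins her. In its \emph{additively separable} version
(AS-GASP)~\cite{bilo}, these two concerns are expressed by numbers: a
\emph{preference} for each activity and a \emph{weight} for each other agent.
An agent adds the preference for her activity to the weights of her companions.

When these numbers are private, a mechanism must work with whatever the agents
declare. Making the truth a dominant strategy rules out every bounded
approximation of the social welfare, already for non-negative
values~\cite{sp}. \emph{Non-obvious manipulability} (NOM)~\cite{tm} asks for
less: no lie should improve an agent's best case or her worst case, both taken
over the declarations of the others. The main result of Fomenko and
Varricchio~\cite{fv} is that, for arbitrary or non-negative values, this weaker
requirement is met by every optimal mechanism. The purpose of this paper is to
give a simpler proof of that result.

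\paragraph{Our Contribution.}
We prove that if the range of the preferences and the range of the weights are
each $\RR$ or $\nonneg$, then every optimal mechanism is NOM, for any number of
activities and any tie-breaking rule (Theorem~\ref{thm:main}). This contains
Theorems~1 and~3 of~\cite{fv}. It also settles the case of one activity,
arbitrary preferences and non-negative weights, which is left open in
\cite[footnote~1]{fv}; see Table~\ref{tab:cases}.

\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\toprule
 & \multicolumn{3}{c}{Weights}\\
Preferences & $\RR$ & $\nonneg$, $m\geq 2$ & $\nonneg$, $m=1$\\
\midrule
$\RR$ & \cite[Thm.~1]{fv} & \cite[Thm.~3]{fv} & open in \cite{fv}\\
$\nonneg$ & \cite[Thm.~1]{fv} & \cite[Thm.~3]{fv} & strategyproof \cite{sp}\\
\bottomrule
\end{tabular}
\caption{Earlier results on optimal mechanisms with $m$ activities.
Theorem~\ref{thm:main} proves NOM in all six cells by a single argument.}
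\label{tab:cases}
\end{table}

The work lies in the worst-case condition. The proof in~\cite{fv} finds a closed
formula for the worst utility of a truthful agent, and then builds declarations
of the others that hold a lying agent down to that value. This is done three
times, for different ranges, with the help of five auxiliary lemmas. We neither
obtain nor need those formulas. Instead, we fix any declarations of the others
and multiply them by a large number. A lying agent is then overruled, and the
outcome is essentially the best one for the others. When she was truthful, the
mechanism could depart from such an outcome only if she gained at least as much
as the others lost. So the liar does no better against the multiplied
declarations than the truthful agent did against the original ones.

Since this reasoning does not look at activities or coalitions, it extends to
any fixed finite set of outcomes, as long as valuations can be multiplied by any
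non-negative number (Corollary~\ref{cor:general}).

\paragraph{Related Work.}
Troyan and Morrill~\cite{tm} introduced NOM. It has since been established for
several voting rules~\cite{al}, for rank-minimizing assignment~\cite{troyan},
and for mechanisms in fair division~\cite{pv}.

Apart from~\cite{fv}, the closest work is by Ferraioli, Fomenko and
Varricchio~\cite[Theorem~1]{ffv}. They show that optimal mechanisms are NOM in
additively separable and fractional hedonic games with arbitrary real weights,
because the others can force an agent into any coalition, whatever she declares.
Psomas and Verma~\cite[Section~4.1]{pv} remark that welfare-maximizing allocation
of goods is NOM for unnormalized values, because an agent can always be outbid on
everything. In both arguments, the extreme outcomes for an agent do not depend on
her report. The AS-GASP lacks the forcing property of~\cite{ffv}: for instance, an
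optimum never leaves an agent alone in an activity to which she gives a negative
preference.

The idea of overruling an agent by large declarations thus already appears
in~\cite{ffv,fv,pv}. Our argument for the best case is that of
\cite[Lemma~1]{fv}. Combining the optimality inequalities of two related
problems is a standard device, familiar from monotonicity arguments in mechanism
design~\cite{rochet} and from penalty methods~\cite{fm}. What we add is the
choice of the overruling declarations as a multiple of those faced by the
truthful agent, which removes the case analysis.

\section{Preliminaries}

We use the model of~\cite{fv}.

\subsection{The Additively Separable Group Activity Selection Problem}

Let $\agents$ be a set of $n\geq 2$ agents and $A$ a set of $m\geq 1$ activities,
and fix ranges $\prefs,\weights\subseteq\RR$. A \emph{valuation} of agent $j$ is a
pair $d_j=(p_j,w_j)$, where $p_j:A\to\prefs$ lists her preferences and
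$w_j:\agents\setminus\{j\}\to\weights$ her weights. A range is called
\emph{arbitrary} if it is $\RR$, and \emph{non-negative} if it is
$\nonneg=[0,\infty)$.

An \emph{assignment} $\xx$ gives each agent $j$ an element
$x_j\in A\cup\{\void\}$, where the \emph{void activity} $\void$ stands for staying
out, alone. There are finitely many assignments. The utility of $j$ under the
valuation $d_j$ is
\begin{equation}\label{eq:utility}
u_j^{d_j}(\xx)=
\begin{cases}
p_j(x_j)+\sum_{k\neq j\,:\,x_k=x_j}w_j(k) & \text{if } x_j\in A,\\
0 & \text{if } x_j=\void.
\end{cases}
\end{equation}

\subsection{Mechanism Design Framework}

Agent $i$ has a true valuation $v_i$, and we write $u_i=u_i^{v_i}$ for her true
utility. She may declare any valuation $d_i$. A profile of declarations is written
$\dd=(\dd_{-i},d_i)$, where $\dd_{-i}$ collects those of the agents other than
$i$. A \emph{mechanism} $\mech$ maps each profile to an assignment. It is
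\emph{optimal} if, for every $\dd$, the assignment $\mech(\dd)$ maximizes the
declared \emph{social welfare}
\[
\SW^{\dd}(\xx)=\sum_{j\in\agents}u_j^{d_j}(\xx).
\]
Nothing is assumed about how ties are broken.

\begin{definition}[Non-Obvious Manipulability~\cite{tm}]\label{def:nom}
A mechanism $\mech$ is \emph{NOM} if all agents $i$, true valuations $v_i$ and
declarations $d_i$ satisfy
\begin{enumerate}
\item\label{c:best}
$\sup_{\dd_{-i}}u_i(\mech(\dd_{-i},v_i))\geq\sup_{\dd_{-i}}u_i(\mech(\dd_{-i},d_i))$;
\item\label{c:worst}
$\inf_{\dd_{-i}}u_i(\mech(\dd_{-i},v_i))\geq\inf_{\dd_{-i}}u_i(\mech(\dd_{-i},d_i))$.
\end{enumerate}
\end{definition}

\paragraph{Useful Notation.}
For $\lambda\geq 0$, let $\lambda\dd_{-i}$ be obtained by multiplying every
preference and weight in $\dd_{-i}$ by $\lambda$. If
$\prefs,\weights\in\{\RR,\nonneg\}$, these declarations are again admissible. By
\eqref{eq:utility}, the declared utility of each agent $j\neq i$ is multiplied by
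$\lambda$ in every assignment.

\section{Optimality and NOM}

We first prove the theorem for the AS-GASP, and then record what else the proof
gives.

\subsection{Optimality and NOM for Arbitrary and Non-negative Values}

\begin{theorem}\label{thm:main}
Let $\prefs,\weights\in\{\RR,\nonneg\}$, $n\geq 2$ and $m\geq 1$. Then every
optimal mechanism $\mech$ is NOM.
\end{theorem}

\begin{proof}
Fix an agent $i$, her true valuation $v_i$, and a declaration $d_i$.

\emph{Condition~\ref{c:best}.}
If $i$ is truthful and the others declare only zeros, the declared welfare is
$u_i$. The mechanism then gives $i$ the utility $\max_{\xx}u_i(\xx)$, which no
declaration can exceed.

\emph{Condition~\ref{c:worst}.}
Fix any $\dd_{-i}$. Write $g=u_i^{d_i}$ and $S=\sum_{j\neq i}u_j^{d_j}$, and let
$K=\max_{\xx}g(\xx)-\min_{\xx}g(\xx)$. For $\lambda>0$, compare the assignments
\[
\zz=\mech(\dd_{-i},v_i)
\qquad\text{and}\qquad
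\yy=\mech(\lambda\dd_{-i},d_i).
\]
By optimality, $\zz$ maximizes $u_i+S$ and $\yy$ maximizes $g+\lambda S$. These
two facts give, in this order, the first two inequalities in
\[
u_i(\yy)-u_i(\zz)\;\leq\;S(\zz)-S(\yy)\;\leq\;\frac{g(\yy)-g(\zz)}{\lambda}
\;\leq\;\frac{K}{\lambda}.
\]
Hence $\inf_{\dd'_{-i}}u_i(\mech(\dd'_{-i},d_i))\leq u_i(\yy)\leq
u_i(\zz)+K/\lambda$. Neither $\zz$ nor $K$ depends on $\lambda$, so letting
$\lambda\to\infty$ yields
\[
\inf_{\dd'_{-i}}u_i(\mech(\dd'_{-i},d_i))\;\leq\;u_i(\mech(\dd_{-i},v_i)).
\]
Taking the infimum over $\dd_{-i}$ proves Condition~\ref{c:worst}.
\end{proof}

\subsection{Optimality and NOM for Other Sets of Outcomes}

Let now $X$ be any finite non-empty set of outcomes, and let each valuation $d_j$
of agent $j$ determine a function $u_j^{d_j}:X\to\RR$. Optimality and NOM are
defined as before, with $X$ in place of the set of assignments.

\begin{corollary}\label{cor:general}
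Suppose that, for every agent $j$, valuation $d_j$ and $\lambda\geq 0$, some
valuation of $j$ has utility function $\lambda u_j^{d_j}$. Then every mechanism
that always returns a maximizer of $\SW^{\dd}$ over $X$ is NOM.
\end{corollary}

\begin{proof}
Let $\lambda\dd_{-i}$ consist of the valuations provided by the hypothesis. The
proof of Theorem~\ref{thm:main} applies unchanged, with $\lambda=0$ supplying the
zero declarations.
\end{proof}

In particular, Theorem~\ref{thm:main} remains true if welfare is maximized over
any non-empty set of assignments fixed in advance, such as those respecting given
capacities. Taking $X$ to be the set of partitions of $\agents$ recovers
\cite[Theorem~1]{ffv}, since utilities in additively separable and fractional
hedonic games are linear in the weights.

The scaling hypothesis cannot simply be dropped. With two activities, there are
instances showing that no optimal mechanism is NOM when $\prefs=\{0,1\}$ and
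$\weights=\nonneg$, or when $\prefs\in\{\RR,\nonneg\}$ and $\weights=\{0,1\}$
\cite[Theorems~4 and~5]{fv}.

\section{Future Work}

Our argument needs arbitrarily large declarations. It therefore does not address
the question in~\cite{fv} of whether some optimal mechanism is NOM when
preferences and weights are both binary. It also needs exact maximization over a
fixed set of outcomes. It would be interesting to find an equally uniform
explanation for the two approximation mechanisms shown to be NOM in~\cite{fv}.

\end{document}
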